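\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\toas}{\overset{\rm a.s.}{\longrightarrow}}
\newcommand{\toexp}{\overset{\rm exp}{\longrightarrow}}

\title{High Dimensional LDA under Label Shift:\\ An Elementary Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Chen, Liu, Zhao and Liao gave a formula for the almost sure limit of the error of Fisher's linear discriminant under label shift. Their proof uses the Marchenko--Pastur and Bai--Yin theorems. We derive the formula from one least squares fit, one transposition and the tail bound for a chi-squared variable. The argument is self-contained and treats the underparametrized and overparametrized regimes together. The original statement needs two corrections: one sign is misprinted, and the overparametrized formula is false for a general covariance, as we show by an example of condition number four. We prove the formula for every covariance when the model is underparametrized, and for isotropic covariance when it is overparametrized. For the whitened classifier that the original proof actually analyzes, we prove it for every covariance in both regimes.
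\end{abstract}

\section{Introduction}

A classifier is often trained on data whose class proportions differ from those it meets later. When the distribution within each class is unchanged, this mismatch is called label shift. A common response is to discard part of the larger class. To decide whether that helps, one needs to know how the test error depends on both class sizes, especially when the number of features is comparable to them.

Cheng, Chen, Liu, Zhao and Liao \cite{cheng} study this question for Linear Discriminant Analysis (LDA) with two Gaussian classes in $\RR^p$. There are $n_\ell$ training points in class $\ell$ and $n=n_0+n_1$ in total, with $p/n_\ell\to\gamma_\ell$ and $p/n\to\gamma\ne1$. Their main theorem \cite[Section 3.1]{cheng} gives the almost sure limit of the test error, and they read a phase transition in $n_1/n_0$ from it. Their proof replaces quadratic forms in a Wishart pseudo-inverse by traces. It evaluates the traces with the Marchenko--Pastur theorem, the Bai--Yin theorem, and the value and derivative of a Stieltjes transform at zero.

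\medskip
\noindent{\bf Our contributions}. We give a short proof of this theorem and correct its statement.
\begin{itemize}
\item The proof (Theorem \ref{thm:main}) uses no result from random matrix theory and no density or moment formula for Wishart matrices. Only two quadratic forms matter. Regressing one column of a Gaussian matrix on the others shows that the first is the reciprocal of a chi-squared variable. The same regression expresses the second through the first form of a transposed matrix. Transposition also carries both answers from $\gamma<1$ to $\gamma>1$.

\item The theorem is not true exactly as printed. Apart from a misprinted sign, it allows an arbitrary covariance when $\gamma>1$. Under those hypotheses the error need not even converge (Proposition \ref{prop:counter}). The proof in \cite{cheng} in effect takes the pseudo-inverse after whitening the data. We recover every limit derived in that proof, with almost sure convergence and arbitrary test priors.
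\end{itemize}

\noindent{\bf Related work}. For $\gamma<1$, error formulas of this type go back to Deev \cite{deev}; see also Fujikoshi and Seo \cite{fs}. The classical route represents the discriminant score exactly in terms of simple random variables, as in Bowker \cite{bowker}. A recent version \cite[Theorem 3]{bmnp} uses inverse Wishart distribution theory and involves a noncentral $F$ variable with random noncentrality. Wang and Jiang \cite[Theorem 2.3]{wj} use properties of the Wishart distribution to prove convergence in probability for the rule with threshold zero. All of these results need an invertible sample covariance. Our argument needs no joint distribution, since it treats each quadratic form separately.

For $\gamma>1$, Raudys and Duin \cite{rd} treat balanced classes with identity covariance, and Hoyle \cite{hoyle} studies the pseudo-inverse by random matrix methods. Cook and Forzani \cite{cf} compute its mean and variance in the isotropic case. The overparametrized limits in our Lemma \ref{lem:wishart} are known: Bodnar and Parolya \cite[Corollary 2.4]{bp} obtain them from random matrix theory, without assuming normality.

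Several of our steps are borrowed. The regression identity and the inverse chi-squared law are classical \cite[Section 3.2]{muirhead}, and for complex data with invertible sample covariance the same two quadratic forms appear in Reed, Mallett and Brennan \cite{rmb}. Writing the score as a difference of squares is a step in \cite{cheng}, as is the fact that $Z^\top Z$ and $ZZ^\top$ have the same nonzero eigenvalues. Closest in method is the concentration proof of Belkin, Hsu and Xu \cite[Appendix A]{bhx} for linear regression. It combines the inverse chi-squared law with transposition to handle the first of our two forms, but it passes through a trace and needs bounds on the extreme singular values. Our simplification is to apply transposition to the law of the quadratic form itself, and to feed the result back into the regression identity.

\medskip
Section \ref{sec:lda} defines the classifier and Section \ref{sec:main} states the theorem. Section \ref{sec:cov} gives the counterexample, Section \ref{sec:proof} proves the theorem, and Section \ref{sec:conclusion} discusses the limits of the method.

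\medskip
\noindent{\bf Notation}: The Euclidean norm is $\|v\|$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The first coordinate vector is $e_1$, the Moore--Penrose inverse of $M$ is $M^\dagger$, and $\Phi$ is the standard normal distribution function. The symbol $\eqd$ means equality in law. A \emph{standard Gaussian} matrix or vector has independent $\cN(0,1)$ entries.

\section{Binary Classification with LDA}\label{sec:lda}

For $\alpha,\beta\in\RR^p$ and $b\in\RR$, let $f^b_{\alpha,\beta}$ give the label $0$ to a point $x$ if $\beta^\top(x-\alpha)>b$, and the label $1$ otherwise. On a test pair $(x,y)$ with priors $\pi_\ell=\PP(y=\ell)$, the error of a classifier $f$ is
\[
\cR(f)=\sum_{\ell=0,1}\pi_\ell\,\PP\big(f(x)\ne\ell\mid y=\ell\big).
\]
The probability is over the test pair only, so the error of a trained classifier is a random variable.

From training points $x^\ell_1,\dots,x^\ell_{n_\ell}$ in each class $\ell$, form
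\[
\hat\mu_\ell=\frac1{n_\ell}\sum_{i}x_i^\ell,\qquad
\hat\Sigma=\frac1{n-2}\sum_{\ell,i}(x_i^\ell-\hat\mu_\ell)(x_i^\ell-\hat\mu_\ell)^\top .
\]
The LDA classifier is $\hat f=f^{\hat b}_{\hat\alpha,\hat\beta}$, where
\[
\hat\alpha=\frac{\hat\mu_0+\hat\mu_1}{2},\qquad
\hat\beta=\hat\Sigma^\dagger(\hat\mu_0-\hat\mu_1),\qquad
\hat b=\ln\frac{n_1}{n_0}.
\]
If the classes have common covariance $\Sigma$, we also define the \emph{whitened} classifier $\tilde f=f^{\hat b}_{\hat\alpha,\tilde\beta}$ by
\begin{equation}\label{eq:white}
\tilde\beta=\Sigma^{-1/2}\big(\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}\big)^\dagger\,\Sigma^{-1/2}(\hat\mu_0-\hat\mu_1).
\end{equation}
This is LDA carried out in the coordinates $\Sigma^{-1/2}x$.

\section{Limiting Error of LDA under Label Shift}\label{sec:main}

\subsection{Error Formula}

We use the data model of \cite{cheng}.

\begin{assumption}\label{asm}
Training and test points of class $\ell\in\{0,1\}$ have law $\cN(\mu_\ell,\Sigma)$, with $\Sigma$ positive definite. All training points are independent. The test priors $\pi_0,\pi_1$ are fixed and sum to one.
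\end{assumption}

We consider a sequence of such problems indexed by $n$, so $p$, $n_\ell$, $\mu_\ell$ and $\Sigma$ depend on $n$. The training sets for different $n$ may depend on one another in any way.

\begin{theorem}\label{thm:main}
Fix $\gamma_0,\gamma_1,\Delta>0$ with $\gamma=\gamma_0\gamma_1/(\gamma_0+\gamma_1)\neq1$. Suppose that Assumption \ref{asm} holds and that
\[
p/n_0\to\gamma_0,\qquad p/n_1\to\gamma_1,\qquad
(\mu_0-\mu_1)^\top\Sigma^{-1}(\mu_0-\mu_1)\to\Delta^2 ,
\]
so that $p/n\to\gamma$. Put
\[
g_\ell=-\tfrac12\big(\Delta^2+\gamma_{1-\ell}-\gamma_\ell\big),\qquad
k=\sqrt{\Delta^2+\gamma_0+\gamma_1},\qquad
a=\begin{cases}\frac1{1-\gamma},&\gamma<1,\\[3pt] \frac1{\gamma(\gamma-1)},&\gamma>1,\end{cases}
\]
and
\begin{equation}\label{eq:limit}
L=\sum_{\ell=0,1}\pi_\ell\,
\Phi\left(\frac{a\,g_\ell+(-1)^\ell\ln(\gamma_0/\gamma_1)}{k\,|1-\gamma|^{-3/2}}\right).
\end{equation}
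Then the following hold.
\begin{enumerate}
\item[(i)] If $\gamma<1$, then $\cR(\hat f)\toas L$ for every $\Sigma$.
\item[(ii)] If $\gamma>1$ and $\Sigma$ is a multiple of the identity, then $\cR(\hat f)\toas L$.
\item[(iii)] In both regimes, $\cR(\tilde f)\toas L$ for every $\Sigma$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:proof}. It also shows that any fixed deviation from $L$ has probability exponentially small in $n$.

\subsection{Comparison with the Original Statement}

Theorem \ref{thm:main} differs from the statement in \cite{cheng} in two places.

\smallskip
\noindent$\bullet$ {\it The sign in $g_\ell$.} The printed statement has $\gamma_\ell-\gamma_{1-\ell}$ in place of $\gamma_{1-\ell}-\gamma_\ell$. This is a misprint. The limits derived in \cite[Section 6.2]{cheng} have our sign, and so does \cite[Theorem 2.3]{wj}.

\smallskip
\noindent$\bullet$ {\it The covariance when $\gamma>1$.} The printed statement asserts (ii) for every $\Sigma$. The change of variables in its proof uses $(\Sigma^{1/2}S\,\Sigma^{1/2})^\dagger=\Sigma^{-1/2}S^\dagger\,\Sigma^{-1/2}$, which generally fails for singular $S$. That step replaces $\hat\beta$ by $\tilde\beta$, so the calculation in \cite{cheng} concerns (iii).

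\section{Covariance Impact on Overparametrized LDA}\label{sec:cov}

No other proof can remove the second difference. One feature of small variance is enough to change the limit.

\begin{proposition}\label{prop:counter}
In the setting of Theorem \ref{thm:main}, let $\gamma>1$ and $\pi_0=\pi_1=1/2$. Fix $\tau>0$ and take
\[
\Sigma=\operatorname{diag}(\tau,1,\dots,1),\qquad \mu_0-\mu_1=\Delta\sqrt\tau\,e_1 ,
\]
so that $(\mu_0-\mu_1)^\top\Sigma^{-1}(\mu_0-\mu_1)=\Delta^2$. Then, almost surely,
\[
\limsup_{n\to\infty}\Big|\cR(\hat f)-\frac12\Big|\le\frac{\tau\Delta}{\sqrt{8\pi(\gamma-1)}} .
\]
\end{proposition}

Appendix \ref{app:counter} contains the proof. With either sign in $g_\ell$, the two arguments of $\Phi$ in \eqref{eq:limit} have a negative sum. So for equal priors $L<1/2$, and $L$ does not depend on $\tau$. For every choice of $\gamma_0,\gamma_1,\Delta$ with $\gamma>1$, the formula therefore fails once $\tau$ is small enough.

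For example, take $\gamma_0=\gamma_1=4$ and $\Delta^2=8$. Then $\gamma=2$ and $L=\Phi(-1/2)<0.31$, whereas $\tau=1/4$ gives
\[
\liminf_{n\to\infty}\cR(\hat f)\ge\frac12-\frac1{4\sqrt\pi}>0.35 .
\]
If we use $\tau=1$ for even $n$ and $\tau=1/4$ for odd $n$, all the hypotheses in \cite{cheng} hold and $\cR(\hat f)$ almost surely has no limit.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

For a constant $c$, write $X_n\toexp c$ if $\PP(|X_n-c|>\epsilon)$ decays exponentially in $n$ for each $\epsilon>0$. For positive numbers $c_n$, write $X_n\simeq c_n$ if $X_n/c_n\toexp1$.

This convergence depends only on the law of each $X_n$, and it implies almost sure convergence by the Borel--Cantelli lemma. By a union bound, it passes through any function of finitely many sequences that is continuous at their limits, whether or not the sequences are independent. Chernoff's bound gives $\chi^2_\nu\simeq\nu$ whenever $\nu/n$ has a positive limit.

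\subsection{Lemmas for the proof of Theorem \ref{thm:main}}

The first lemma collects routine facts about Gaussian samples. Its proof is in Appendix \ref{app:sample}.

\begin{lemma}[Sample means and covariance]\label{lem:sample}
In the setting of Theorem \ref{thm:main}, let $\Sigma=I_p$. Then $(n-2)\hat\Sigma=Z^\top Z$ for a standard Gaussian $(n-2)\times p$ matrix $Z$ independent of $(\hat\mu_0,\hat\mu_1)$, and
\[
\|\hat\mu_\ell-\mu_\ell\|^2\toexp\gamma_\ell,\qquad
\|\hat\mu_{1-\ell}-\mu_\ell\|^2\toexp\Delta^2+\gamma_{1-\ell},\qquad
\|\hat\mu_0-\hat\mu_1\|^2\toexp k^2 .
\]
\end{lemma}

The second lemma takes the place of all the random matrix theory.

\begin{lemma}[Two quadratic forms]\label{lem:wishart}
Let $Z$ be a standard Gaussian $m\times p$ matrix, where $m/n$ and $p/n$ have distinct positive limits, and let $W=Z^\top Z$. If $v\in\RR^p$ is independent of $Z$ and almost surely nonzero, then
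\[
\frac{v^\top W^\dagger v}{\|v\|^2}\simeq\frac{\min(m,p)}{p\,|m-p|},
\qquad
\frac{\|W^\dagger v\|^2}{\|v\|^2}\simeq\frac{m}{|m-p|^3}.
\]
\end{lemma}

\begin{proof}
The two ratios are $Q_j(m,p)=v^\top(W^\dagger)^jv/\|v\|^2$ for $j=1,2$. Since $ZU\eqd Z$ for every orthogonal $U$, conditioning on $v$ shows that their laws do not depend on the choice of $v$. We make two choices.

\smallskip
\noindent{\bf Transposition}. Let $v$ be standard Gaussian. Expanding it in an orthonormal eigenbasis of $W$ gives
\[
\|v\|^2\,Q_j(m,p)\eqd\sum_i \xi_i^2\,s_i^{-2j},
\]
where the $s_i$ are the nonzero singular values of $Z$ and $\xi$ is a standard Gaussian vector independent of $Z$. The right side is the same for $Z^\top$ as for $Z$. The factor $\|v\|^2$ is $\chi^2_p\simeq p$ for $Z$, and it is $\chi^2_m\simeq m$ for $Z^\top$. Hence
\begin{equation}\label{eq:transpose}
Q_j(m,p)\simeq c_n\quad\text{implies}\quad Q_j(p,m)\simeq \frac pm\,c_n .
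\end{equation}

\noindent{\bf Least squares}. Let $m>p$, so that $W$ is almost surely invertible, and take $v=e_1$. Write $Z=[\,z\ \ X\,]$, where $z$ is the first column. Regress $z$ on $X$, with coefficient vector $\theta=X^\dagger z$ and residual $r=z-X\theta$. Since $X^\top r=0$ and $z^\top r=\|r\|^2$,
\[
W\begin{pmatrix}1\\-\theta\end{pmatrix}=Z^\top r=\|r\|^2e_1 .
\]
This identifies $W^{-1}e_1$ and gives
\begin{equation}\label{eq:regress}
Q_1(m,p)=\frac1{\|r\|^2},\qquad Q_2(m,p)=\frac{1+\|\theta\|^2}{\|r\|^4}.
\end{equation}
Given $X$, the residual is the projection of $z$ onto a subspace of dimension $m-p+1$. So $\|r\|^2\eqd\chi^2_{m-p+1}\simeq m-p$, and \eqref{eq:regress} and \eqref{eq:transpose} yield
\[
Q_1(m,p)\simeq\frac1{m-p},\qquad Q_1(p,m)\simeq\frac{p}{m(m-p)} .
\]
This proves the first claim for both tall and wide matrices. Apply it to the $(p-1)\times m$ matrix $X^\top$ and the independent vector $z$. As $\|z\|^2\simeq m$,
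\[
\|\theta\|^2=z^\top(XX^\top)^\dagger z\simeq\frac p{m-p}.
\]
Now \eqref{eq:regress} and \eqref{eq:transpose} yield
\[
Q_2(m,p)\simeq\frac m{(m-p)^3},\qquad Q_2(p,m)\simeq\frac p{(m-p)^3},
\]
which is the second claim for both shapes.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
The map $x\mapsto\Sigma^{-1/2}x$ turns $\tilde f$ into ordinary LDA for data with identity covariance, and it preserves the error and the hypotheses. By \eqref{eq:white}, $\tilde f=\hat f$ if $\Sigma$ is a multiple of the identity or if $\hat\Sigma$ is invertible. When $\gamma<1$, the latter holds almost surely for large $n$, by Lemma \ref{lem:sample} applied to the whitened data. All three parts therefore reduce to $\hat f$ with $\Sigma=I_p$.

Given the training data, the score $\hat\beta^\top(x-\hat\alpha)$ of a test point of class $\ell$ is normal with mean $\hat\beta^\top(\mu_\ell-\hat\alpha)$ and variance $\|\hat\beta\|^2$, which is almost surely positive. Thus
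\begin{equation}\label{eq:risk}
\cR(\hat f)=\sum_{\ell=0,1}\pi_\ell\,\Phi(q_\ell),\qquad
q_\ell=(-1)^\ell\,\frac{\hat\beta^\top(\hat\alpha-\mu_\ell)+\hat b}{\|\hat\beta\|}.
\end{equation}
Put $u=\hat\mu_\ell-\mu_\ell$ and $w=\hat\mu_{1-\ell}-\mu_\ell$. Then $(-1)^\ell\hat\beta=\hat\Sigma^\dagger(u-w)$ and $\hat\alpha-\mu_\ell=(u+w)/2$, so
\[
q_\ell=\frac{\frac12\big(u^\top\hat\Sigma^\dagger u-w^\top\hat\Sigma^\dagger w\big)+(-1)^\ell\,\hat b}{\|\hat\Sigma^\dagger(u-w)\|}.
\]
By Lemma \ref{lem:sample}, $\hat\Sigma^\dagger=m(Z^\top Z)^\dagger$ with $m=n-2$, and each $v\in\{u,w,u-w\}$ is independent of $Z$. Since $p/m\to\gamma$, Lemma \ref{lem:wishart} gives
\[
\frac{v^\top\hat\Sigma^\dagger v}{\|v\|^2}\toexp\frac{\min(1,\gamma)}{\gamma\,|1-\gamma|}=a,
\qquad
\frac{\|\hat\Sigma^\dagger v\|^2}{\|v\|^2}\toexp\frac1{|1-\gamma|^3}.
\]
By Lemma \ref{lem:sample} again, the squared norms of $u$, $w$ and $u-w$ tend to $\gamma_\ell$, $\Delta^2+\gamma_{1-\ell}$ and $k^2$. Finally, $\hat b\to\ln(\gamma_0/\gamma_1)$. Therefore
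\[
q_\ell\toexp\frac{a\,g_\ell+(-1)^\ell\ln(\gamma_0/\gamma_1)}{k\,|1-\gamma|^{-3/2}},
\]
and \eqref{eq:risk} gives $\cR(\hat f)\toexp L$. In particular, the convergence is almost sure.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}

The limiting error of LDA under label shift follows from the two relations \eqref{eq:transpose} and \eqref{eq:regress}. No eigenvalue has to be estimated. The singularity at $\gamma=1$, which is responsible for the peaking described in \cite{cheng}, enters through the number of residual degrees of freedom in a regression.

The method relies on Gaussian data, as does the theorem, and it does not address the separate result of \cite{cheng} on regularized LDA. For $\gamma>1$ and general $\Sigma$ we have not computed the error of $\hat f$. Proposition \ref{prop:counter} shows that any such formula must involve more than $\gamma_0$, $\gamma_1$, $\Delta$ and the priors. Conclusions drawn from \eqref{eq:limit} in that regime should accordingly be read as statements about isotropic or whitened data.

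\appendix

\section{Proof of Proposition \ref{prop:counter} in Section \ref{sec:cov}}\label{app:counter}

\begin{proof}
For general $\Sigma$, formula \eqref{eq:risk} holds with denominator $\|\hat\beta\|_\Sigma$. Since $\Phi$ is $(2\pi)^{-1/2}$-Lipschitz,
\begin{equation}\label{eq:lip}
\Big|\cR(\hat f)-\frac12\Big|=\frac12\,\big|\Phi(q_0)-\Phi(-q_1)\big|
\le\frac{|q_0+q_1|}{\sqrt{8\pi}}
=\frac{|\hat\beta^\top(\mu_0-\mu_1)|}{\sqrt{8\pi}\,\|\hat\beta\|_\Sigma}.
\end{equation}
Let $m=n-2$. Lemma \ref{lem:sample}, applied to the whitened data, gives $m\hat\Sigma=\Sigma^{1/2}Z^\top Z\,\Sigma^{1/2}$. Write $Z=[\,z\ \ X\,]$ as before. The vector $\hat\beta$ lies in the range of $\hat\Sigma$, so for some $h\in\RR^m$,
\[
\hat\beta=\Sigma^{1/2}Z^\top h=\begin{pmatrix}\sqrt\tau\,z^\top h\\ X^\top h\end{pmatrix}.
\]
For large $n$ we have $p-1>m$. Then $X$ almost surely has full row rank, and $z=X\theta$ with $\theta=X^\dagger z$. Hence
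\[
|\hat\beta^\top(\mu_0-\mu_1)|=\tau\Delta\,|\theta^\top X^\top h|
\le\tau\Delta\,\|\theta\|\,\|X^\top h\|
\le\tau\Delta\,\|\theta\|\,\|\hat\beta\|_\Sigma .
\]
Lemma \ref{lem:wishart}, applied to $X^\top$ and $z$, gives $\|\theta\|^2=z^\top(XX^\top)^{-1}z\simeq m/(p-m)$. So $\|\theta\|^2\toas1/(\gamma-1)$, and \eqref{eq:lip} gives the stated bound.
\end{proof}

\section{Proof of Lemma \ref{lem:sample} in Section \ref{sec:proof}}\label{app:sample}

\begin{proof}
Let $G$ be the standard Gaussian $n\times p$ matrix with rows $(x_i^\ell-\mu_\ell)^\top$. Choose an orthogonal $n\times n$ matrix $O$ whose first two rows are the indicators of the two classes, scaled to unit length. Then $OG$ is standard Gaussian, and its first two rows are $\sqrt{n_\ell}\,(\hat\mu_\ell-\mu_\ell)^\top$. Its remaining rows form a matrix $Z$ independent of these two, and
\[
Z^\top Z=G^\top G-\sum_{\ell=0,1}n_\ell(\hat\mu_\ell-\mu_\ell)(\hat\mu_\ell-\mu_\ell)^\top=(n-2)\hat\Sigma .
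\]
Each of the three vectors in the lemma has the form $\delta+\sqrt t\,\xi$ with $\xi\in\RR^p$ standard Gaussian. The pair $(\|\delta\|^2,pt)$ tends to $(0,\gamma_\ell)$, $(\Delta^2,\gamma_{1-\ell})$ and $(\Delta^2,\gamma_0+\gamma_1)$, respectively. Expand
\[
\|\delta+\sqrt t\,\xi\|^2=\|\delta\|^2+2\sqrt t\,\delta^\top\xi+t\|\xi\|^2 .
\]
The middle term is centered normal with variance $O(1/n)$, so $2\sqrt t\,\delta^\top\xi\toexp0$. The last term satisfies $t\|\xi\|^2\simeq pt$. The three limits follow.
\end{proof}

\end{document}
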